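# When the phylogenetic lasso is unique and identifiable: a short proof

Claude

*Autonomous unpublished manuscript*

## Summary

**1.** The phylogenetic lasso locates shifts in a trait's optimum along a tree. Khabbazian *et al.* (2016, theorem 1) report that, under mild conditions, its solution is unique and each selected shift is visible from some taxon.

**2.** This note gives a three-paragraph proof for a given intercept. It covers every rooted ultrametric tree with positive branch lengths, every positive definite covariance, every data vector and every positive penalty. Polytomies and tied node ages are allowed.

**3.** The tree enters through one observation: a nonzero number of absolute value less than $c$ cannot be a sum of terms from $\{-c,0,c\}$.

**4.** If an unpenalized intercept is also estimated, the selected shifts remain visible and the solutions form a point or an explicit line segment. A four-taxon example shows that segments do occur, so uniqueness cannot hold unconditionally in this case.

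**Key-words:** equicorrelation set, identifiability, lasso, Ornstein–Uhlenbeck process, parsimony, ultrametric tree

## Introduction

Trait values in living species carry information about past changes in selection. Following Hansen (1997) and Butler & King (2004), such changes are commonly modelled as shifts in the optimum of an Ornstein–Uhlenbeck (OU) process on a phylogeny. Their positions can be sought by stepwise selection (Ingram & Mahler 2013), Bayesian sampling (Uyeda & Harmon 2014) or expectation–maximization (Bastide, Mariadassou & Robin 2017). Each approach must contend with different sets of shifts giving the same distribution at the tips (Ho & Ané 2014).

Khabbazian *et al.* (2016) selected shifts with the lasso (Tibshirani 1996). Their theorem 1 says that the penalty singles out one solution, whose support is an identifiable shift configuration. General lasso theory reduces uniqueness to the linear independence of a data-dependent set of columns, the equicorrelation set (Osborne, Presnell & Turlach 2000; Tibshirani 2013, lemma 2). The usual guarantee of this independence is general position of the columns (Tibshirani 2013, lemma 3), but trees seldom provide it. If a tree has at least five taxa and two pairs of sister tips, then six columns lie in a four-dimensional subspace, and general position fails whatever the branch lengths.

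I show here that a single walk from a branch to a tip establishes visibility for the whole equicorrelation set. Uniqueness and identifiability then follow together, with no genericity argument, no case analysis and no classification of the dependencies among columns. The next section contains the complete proof, followed by statements on parsimony and on the intercept, which are proved in Appendices S1 and S2. The section after it gives two examples that mark the limits of the result.

The original theorem is taken as stated in the main text of Khabbazian *et al.* (2016). Their Appendix S2, to which the proof and the precise 'mild conditions' are deferred, was not available to me. I therefore cannot compare the two proofs line by line or exclude overlap between them. To avoid relying on those conditions, I impose none on the data or the tree shape, and I determine the full solution set both with a given and with an estimated intercept.

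## Uniqueness and identifiability of the lasso solution

### THE PHYLOGENETIC LASSO

Consider a rooted ultrametric tree with $n$ taxa and positive branch lengths. For a branch $b$, let $L_b$ be the set of taxa descending from it, and let $a_b$ be the age of the node where it starts. The design matrix $X$ has one column $X_b$ per branch, with

$$X_{ib}=\begin{cases}w_b & \text{if } i\in L_b,\\ 0&\text{otherwise.}\end{cases}$$

Here $w_b=1-e^{-\alpha a_b}$ for an OU process with rate $\alpha>0$, or $w_b=a_b$ in the approximation used for $\alpha\approx0$. The daughters of a branch all start at the same node, which is younger than the start of that branch. In both cases, therefore,

$$0<w_d=w_{d'}<w_b\quad\text{for all daughters } d,d' \text{ of } b. \qquad\text{eqn 1}$$

Given data $Y\in\mathbb R^n$, a covariance matrix $\Sigma$, an intercept $\beta_0$ and a penalty $\lambda$, the shifts $\beta=(\beta_b)$ are estimated by minimizing

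$$\tfrac12\left\|\Sigma^{-1/2}(Y-\beta_0\mathbf 1-X\beta)\right\|_2^2+\lambda\|\beta\|_1. \qquad\text{eqn 2}$$

This is criterion (4) of Khabbazian *et al.* (2016).

A *shift configuration* is a set $S$ of branches. A branch $b\in S$ is *visible* from taxon $i$ if $i\in L_b$ and no other branch of $S$ lies between $b$ and $i$. As in Khabbazian *et al.* (2016), $S$ is *identifiable* if each of its branches is visible from some taxon. Any subset of an identifiable configuration is identifiable.

### THE THEOREM AND ITS PROOF

**Theorem 1.** *Let the tree be rooted and ultrametric with positive branch lengths, let $\Sigma$ be positive definite, and let $\lambda>0$. For every $Y$ and every given $\beta_0$, criterion (2) has exactly one minimizer $\hat\beta$. Its support is identifiable, and the corresponding columns of $X$ are linearly independent.*

*Proof.* **Step 1: optimality conditions.** The criterion is continuous and tends to infinity with $\|\beta\|_1$, so it has a minimizer $\hat\beta$. All minimizers have the same $X\hat\beta$. Otherwise the midpoint of two of them would do better, because the loss is strictly convex in $X\beta$ and the penalty is convex. Hence

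$$r=\Sigma^{-1}(Y-\beta_0\mathbf 1-X\hat\beta)\qquad\text{and}\qquad s_b=\sum_{i\in L_b}r_i$$

do not depend on the minimizer. The derivative of the loss in $\beta_b$ is $-w_bs_b$. With $c_b=\lambda/w_b$, optimality in this coordinate gives

$$|s_b|\le c_b,\qquad\text{and}\qquad s_b=c_b\operatorname{sign}(\hat\beta_b)\ \text{ if }\hat\beta_b\ne0. \qquad\text{eqn 3}$$

So every minimizer is supported in the same set $E=\{b:|s_b|=c_b\}$.

**Step 2: $E$ is identifiable.** Let $b$ be a non-terminal branch with $s_b\neq0$. By (1), its daughters $d$ share one bound $c_d=c$, and

$$0<|s_b|\le c_b<c .$$

Thus $s_b=\sum_d s_d$ is not an integer multiple of $c$, and some daughter has $s_d\notin\{-c,0,c\}$. This daughter is outside $E$ and again has $s_d\ne0$. Starting from any $b\in E$ and repeating, we reach a taxon without meeting another branch of $E$. So $b$ is visible from that taxon.

**Step 3: the columns in $E$ are independent.** Let $\delta\ne0$ be supported in $E$. Choose a branch $b$ with $\delta_b\neq0$ such that $\delta$ vanishes on all its ancestors, and a taxon $i$ from which $b$ is visible in $E$. Then $(X\delta)_i=w_b\delta_b\neq0$, which proves independence. The difference $\delta$ of two minimizers is supported in $E$ and satisfies $X\delta=0$, so it is zero. Finally, the support of $\hat\beta$ inherits identifiability and independence from $E$. ∎

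Step 1 is standard, and $E$ is the equicorrelation set (Tibshirani 2013, section 2). The link between visibility and a well-posed regression, reproved in step 3, is due to Khabbazian *et al.* (2016). The contribution of this note is step 2.

Branches attached to the root may be deleted from $X$, for instance to fix the side of the root on which a shift is reported. All proofs in this note remain valid, with $E$ taken among the remaining branches, because the walk in step 2 only moves away from the root.

### PARSIMONY

A configuration sorts the taxa into groups according to the most recent shift in their ancestry. Call these the *shifted groups*. Taxa with no shift in their ancestry form one further group, and the *root is visible* if there is at least one such taxon.

**Corollary.** *Under the assumptions of theorem 1, let $\hat\beta$ have $k$ nonzero entries.*

*(a) Every $\beta\neq\hat\beta$ with $X\beta=X\hat\beta$ has $\|\beta\|_1>\|\hat\beta\|_1$.*

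*(b) No configuration with fewer than $k$ shifts has the same shifted groups as the support of $\hat\beta$.*

*(c) For fixed $\lambda$ and $\beta_0$, and for $Y$ outside a set of Lebesgue measure zero, every $\beta$ with $X\beta=X\hat\beta$ has at least $k$ nonzero entries.*

The proof is in Appendix S1. The count of groups behind (b) is that of Bastide, Mariadassou & Robin (2017, proposition 3.4 of the preprint).

### ESTIMATING THE INTERCEPT

When (2) is also minimized over $\beta_0$, theorem 1 shows that a solution is determined by its intercept. The next result, proved in Appendix S2, says exactly which intercepts occur.

**Theorem 2.** *Keep the assumptions of theorem 1 on the tree, $\Sigma$ and $\lambda$, and minimize (2) over $(\beta_0,\beta)$. For every $Y$, minimizers exist, share the same $r$, $s_b$ and $E$, and have identifiable supports. Let $(\hat\beta_0,\hat\beta)$ be one of them, and let $T$ be the set of branches of $E$ with no ancestor in $E$.*

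*(a) If the root is visible in $E$, there is no other minimizer.*

*(b) Otherwise, the minimizers are exactly the pairs*

$$\beta_0=\hat\beta_0+t,\qquad \beta_b=\begin{cases}\hat\beta_b-t/w_b&\text{if }b\in T,\\ \hat\beta_b&\text{if }b\notin T,\end{cases} \qquad\text{eqn 4}$$

*with*

$$\max_{b\in T:\ s_b<0}w_b\hat\beta_b\ \le\ t\ \le\ \min_{b\in T:\ s_b>0}w_b\hat\beta_b. \qquad\text{eqn 5}$$

*In case (a), and at both ends of the interval in case (b), the root is visible in the support, and $\mathbf 1$ and the selected columns are linearly independent.*

In particular, choosing the minimizer with the smallest intercept always defines a unique estimate. Its $k$ shifts divide the taxa into $k+1$ nonempty groups, which no smaller number of shifts can do.

## Illustrations on four taxa

By convexity, conditions (3) are also sufficient for optimality. When the intercept is estimated, the condition $\sum_i r_i=0$ must be added. Examples can thus be built for any positive definite $\Sigma$ and any $\lambda>0$: choose $r$ and $\hat\beta$ satisfying these conditions, and set $Y=X\hat\beta+\Sigma r$, with intercept zero. Below, each terminal branch carries the label of its taxon.

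### AN ESTIMATED INTERCEPT NEED NOT BE UNIQUE

Take the ultrametric tree $((1,2),(3,4))$ with any positive branch lengths, and let $r=(c_1,-c_1,c_3,-c_3)$. Let $\hat\beta$ have signs $(+,-,+,-)$ on the terminal branches and vanish on the two root branches, where $s_b=0$. The optimality conditions hold, and $E=T=\{1,2,3,4\}$.

The interval (5) contains $0$ in its interior, so there are infinitely many solutions. Deleting a root branch from $X$ changes nothing. As $\hat\beta$ varies with these signs, $Y$ fills an open subset of $\mathbb R^4$, so this event has positive probability under the OU model.

### THE WEIGHTS MUST DECREASE STRICTLY

Take the tree $((1,(2,3)),4)$ with $\beta_0=0$ given, and let $b$ be the branch with $L_b=\{1,2,3\}$. Suppose that $w_b=w_1$, contrary to (1). This happens if $b$ has length zero, or if all weights are replaced by $1$.

Let $r=(c_1,c_2,-c_2,0)$, and let $\hat\beta$ have signs $(+,+,+,-)$ on $(b,1,2,3)$ and vanish elsewhere. Then (3) holds, yet the shift on $b$ is visible from no taxon. Moreover,

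$$X_b/w_b=X_1/w_1+X_2/w_2+X_3/w_3,$$

and a small change of $\hat\beta$ along this relation preserves the fit and the signs. Both identifiability and uniqueness fail, so the assumption of positive branch lengths cannot simply be dropped.

## Discussion

The proof uses the OU model only through (1). A given change in the tip means costs the same on sister branches, and costs strictly less on their parent. The resulting preference for early changes recalls accelerated transformation in parsimony reconstruction (Farris 1970; Swofford & Maddison 1987), although no result from that theory is needed here.

The covariance and the squared loss appear only in step 1. Theorem 1 therefore holds for any loss that is a differentiable, strictly convex function of the tip means and is bounded below, with $r$ equal to minus its gradient. Adding known measurement error variances to $\Sigma$ requires no change at all.

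Uniqueness of the estimate should not be read as certainty about the history of the trait. Several identifiable configurations can have the same likelihood, and it is the penalty that chooses among them.

## Supporting Information

### Appendix S1. Proof of the corollary

(a) Such a $\beta$ has the same loss as $\hat\beta$ but is not a minimizer, so its penalty is larger.

(b) Each of the $k$ shifts is visible, so there are $k$ nonempty shifted groups. A configuration has at most one shifted group per shift.

(c) Assume $k\geq1$. Let $S$ be the support of $\hat\beta$ and $z$ its vector of signs. By (3), $X_S'r=\lambda z$. Since $X_S$ has full column rank,

$$\hat\beta_S=(X_S'\Sigma^{-1}X_S)^{-1}\left(X_S'\Sigma^{-1}(Y-\beta_0\mathbf 1)-\lambda z\right).$$

For fixed $(S,z)$, the right side is an affine function of $Y$ that maps onto $\mathbb R^k$. Suppose that $X\hat\beta$ lies in the span of a set $R$ of fewer than $k$ columns. Then $\hat\beta_S$ lies in a proper subspace of $\mathbb R^k$ determined by $(S,R)$. Hence $Y$ lies in a proper affine subspace of $\mathbb R^n$ determined by $(S,z,R)$. There are finitely many such triples. ∎

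### Appendix S2. Proof of theorem 2

On a sublevel set of (2), the penalty bounds $\beta$ and the loss then bounds $\beta_0$, so minimizers exist. As in step 1, they share the same fit $\hat\beta_0\mathbf 1+X\hat\beta$, and hence the same $r$, $s_b$ and $E$. They are characterized by (3) together with $\sum_i r_i=0$. Step 2 and the independence argument of step 3 apply unchanged. Thus $E$ is identifiable, contains every support, and indexes independent columns.

Any minimizer differs from $(\hat\beta_0,\hat\beta)$ by a pair $(t,\delta)$, with $\delta$ supported in $E$ and

$$t\mathbf 1+X\delta=0. \qquad\text{eqn 6}$$

(a) Evaluating (6) at a taxon with no branch of $E$ in its ancestry gives $t=0$. Independence then gives $\delta=0$. The same taxon makes the root visible in the support.

(b) Every taxon now descends from exactly one branch of $T$, so

$$\mathbf 1=\sum_{b\in T}X_b/w_b\qquad\text{and}\qquad\sum_{b\in T}s_b=\sum_i r_i=0 .$$

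By the first identity and independence, the solutions of (6) give exactly the pairs (4). These pairs all have the same $r$. By (3), such a pair is a minimizer if and only if $s_b\beta_b\ge0$ for all $b\in T$, which is (5). Both index sets in (5) are nonempty, because the $s_b$ with $b\in T$ are nonzero and sum to zero.

At either end of (5), $\beta_b=0$ for some $b\in T$. Take a taxon from which $b$ is visible in $E$. The only branch of $E$ in its ancestry is $b$, so the root is visible in the support of $\beta$.

Finally, suppose that the root is visible in a support $S\subseteq E$, and that (6) holds with $\delta$ supported in $S$. The argument of (a) gives $t=0$ and $\delta=0$. Hence $\mathbf 1$ and the columns of $X_S$ are linearly independent. ∎
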